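# An inexact Newton-type method for solving ℓ_p-contractive generalized absolute value equations in Õ(n^{1/p}) steps, p ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the equation $Ax-B|x|=b$ in $n$ unknowns when $\|A^{-1}B\|_p\le1-\delta$ for given $p\in[2,\infty]$ and $\delta>0$. Modified Newton-type methods with a fixed shift can need of order $1/\delta$ outer steps. Interior point methods, for $p=2$, use about $\sqrt n$ steps. We give an inexact Newton-type method that reduces the error by a factor $\varepsilon$ in
$$O\Big(\min\{p,\log(2/\delta)\}\;n^{1/p}\,\log\frac{n^{1/p}}{\delta\varepsilon}\Big)$$
steps, each consisting of one inexact linear solve. No symmetry or sign pattern is assumed, and for $p=\infty$ the bound does not depend on $n$. The exponent $1/p$ is optimal among methods that follow a uniform smoothing path by straight segments. Following the classical central path can take $\Omega(\sqrt n)$ segments even for $p=\infty$. We apply the method to complementarity problems with strongly $\ell_p$-accretive matrices, to central-difference convection-diffusion equations, and to equations with $\rho(|A^{-1}B|)<1$.

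**Keywords:** generalized absolute value equation; linear complementarity problem; inexact iteration method; smoothing Newton method; iteration complexity

**Mathematics Subject Classification:** 65H10, 65Y20, 90C33, 90C51

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the generalized absolute value equation (GAVE) of Rohn [1] is
$$Ax-B|x|=b. \tag{1.1}$$
The case $B=I$ is the absolute value equation (AVE). The GAVE also contains the linear complementarity problem (LCP)
$$z\ge0,\qquad Mz+f\ge0,\qquad z^T(Mz+f)=0; \tag{1.2}$$
see [2,3]. A standard condition for unique solvability is that $A$ is nonsingular and
$$\|A^{-1}B\|_p\le1-\delta,\qquad 0<\delta\le1. \tag{1.3}$$
Another standard condition, $\rho(|A^{-1}B|)<1$ [4], becomes the case $p=\infty$ after a diagonal change of variables.

Wang, Cao and Chen [5] proposed the modified Newton-type (MN) method
$$(A+\Omega)(x^{(k+1)}-x^{(k)})=b+B|x^{(k)}|-Ax^{(k)}, \tag{1.4}$$
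which is the Picard method when $\Omega=0$. Salkuyeh [6] used the Hermitian and skew-Hermitian splitting (HSS) iteration [7] as an inner solver for the Picard method. Guo and Wu [8] combined (1.4) with HSS and with its single-step version. They proved convergence when $\|A^{-1}B\|_2<1$, a further norm condition on $\Omega$ holds, and enough inner steps are taken. Related splitting methods appear in [9,10].

These inner solvers make an outer step cheaper, but the number of outer steps still depends on $1/\delta$. Take $n=1$, $A=1$ and $B=1-\delta$. With fixed parameters and a fixed number of inner steps, the methods of [8] add a fixed multiple $P$ of the residual to the iterate. For one of the right-hand sides $b=\pm1$, the local convergence factor is
$$\max\{|1-P\delta|,\ |1-P(2-\delta)|\}\ge1-\delta.$$
For discretized differential equations, $\delta$ can tend to zero with the mesh size. We therefore ask how many inexact linear solves suffice when $1/\delta$ may enter only through its logarithm.

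Smoothing methods [11,12] converge globally, with a fast asymptotic rate, but this does not bound their total number of steps. For $p=2$, equation (1.1) is equivalent to a monotone LCP, and interior point methods solve it in $\tilde O(\sqrt n)$ steps [13]. Here $\tilde O$ hides logarithmic factors. The same bound applies under $\rho(|A^{-1}B|)<1$, after scaling. For the wider class of sufficient LCPs, Ma, Végh and Vladu [14] recently improved the dependence on the handicap.

Better bounds are known under additional structure. For LCPs with symmetric M-matrices, Vladu [15] obtained $\tilde O(n^{1/3})$ interior point steps. For undirected graph Laplacians, Chen, Peng and Wang [16] gave a nearly linear time algorithm. In the maximum norm, Radons [17] gave a direct method for $\|A^{-1}B\|_\infty<1/2$. Chen and Xia [18] showed that a greedy sign-flipping method takes $\Theta(n)$ flips in the worst case when $\delta$ is fixed.

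We prove the following results.

- Under (1.3) with $2\le p\le\infty$, $\tilde O(n^{1/p})$ inexact solves with matrices $A-BT$, $T$ diagonal, suffice (Theorem 2.1). This is below $\sqrt n$ for every $p>2$ and below $n^{1/3}$ for every $p>3$. For $p=\infty$ the count is $O(\log(2/\delta)\log(1/(\delta\varepsilon)))$ in every dimension.
- No method that follows a smoothing path, in the sense of Section 3, has a smaller exponent. On the classical central path the exponent $1/2$ cannot be lowered for any $p$ (Theorem 3.1).

To our knowledge, no bound below $\sqrt n$ with logarithmic dependence on $1/\delta$ has been published for the class (1.3).

The method replaces $|s|$ by $(|s|^q+\sigma^q)^{1/q}$, a function that Jiang and Zhang [11] used for the GAVE. Its short-step structure and two-stage start come from interior point theory [13,19]. A homotopy with a $p$-dependent step count was used for a different problem, $\ell_p$ regression, in [20]. The new ingredient is to match $q$ to the norm in (1.3). The contraction property then controls the *relative* size of the Newton step with an absolute constant (Lemma 2.3).

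Section 2 presents the method and its convergence. Section 3 proves the lower bound. Section 4 treats three classes of examples, and Section 5 concludes.

## 2. The power smoothing Newton method for solving GAVE

Products, quotients and scalar functions of vectors are taken componentwise, and $\mathbf 1=(1,\dots,1)^T$. Arithmetic is exact. We assume (1.3) with $2\le p\le\infty$ and write
$$C=A^{-1}B,\qquad \mathrm{res}(x)=\|A^{-1}(b+B|x|-Ax)\|_p.$$
The map $x\mapsto C|x|+A^{-1}b$ is a contraction. Hence (1.1) has a unique solution $x^*$, and
$$\delta\|x-x^*\|_p\le\mathrm{res}(x)\le2\|x-x^*\|_p. \tag{2.1}$$

With the convention $n^{1/\infty}=1$, set
$$\nu=n^{1/p},\qquad q=\min\{p,\ 2+\ln(1/\delta)\},\qquad \beta=\frac1{1200q},\qquad \eta=\frac{\beta}{4\nu}. \tag{2.2}$$
Thus $2\le q<\infty$. For $\sigma>0$ and $s\in\mathbb R$ define
$$\varphi_\sigma(s)=(|s|^q+\sigma^q)^{1/q},\qquad \theta_\sigma(s)=\Big(\frac{\sigma}{\varphi_\sigma(s)}\Big)^q,\qquad g_\sigma(s)=\theta_\sigma(s)\varphi_\sigma(s).$$
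These definitions give
$$\varphi_\sigma\ge\sigma,\qquad 0\le\varphi_\sigma(s)-|s|\le\sigma,\qquad 0<g_\sigma=\sigma\theta_\sigma^{1-1/q}\le\sigma. \tag{2.3}$$

The power smoothing Newton (PSN) method starts with an auxiliary right-hand side, for which the initial vector solves the smoothed equation. It increases $\sigma$ until the difference between the two right-hand sides is negligible. It then switches to $b$ and decreases $\sigma$.

**Algorithm (The inexact PSN iteration method):**

Choose $x^{(0)}$, and stop if it solves (1.1). Choose $R$ with $\mathrm{res}(x^{(0)})\le R\le2\,\mathrm{res}(x^{(0)})$, and set
$$\sigma_0=R/\nu,\qquad \hat b=Ax^{(0)}-B\varphi_{\sigma_0}(x^{(0)}),\qquad K=\Big\lceil\frac1\eta\ln\frac1{\eta\delta}\Big\rceil.$$

For $k=0,1,\dots$, do:

1. Set $\sigma_k=\sigma_0\exp\big(\eta(K-|k-K|)\big)$. Set $f_k=\hat b$ if $k<K$, and $f_k=b$ otherwise.
2. Set $b^{(k)}=f_k+B\varphi_{\sigma_k}(x^{(k)})-Ax^{(k)}$ and $T_k=\mathrm{diag}\big(\varphi'_{\sigma_k}(x^{(k)})\big)$.
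3. By any inner method, find $d^{(k)}$ such that
$$\big\|A^{-1}\big(b^{(k)}-(A-BT_k)d^{(k)}\big)\big\|_p\le\frac\delta8\,\|A^{-1}b^{(k)}\|_p. \tag{2.4}$$
4. Set $x^{(k+1)}=x^{(k)}+d^{(k)}$.

Endfor

This is the residual-updating form used in [8], with a smoothed residual and the variable shift $\Omega_k=-BT_k$. The entries of $T_k$ lie in $(-1,1)$, so $A-BT_k=A(I-CT_k)$ is nonsingular. An ordinary relative residual of at most $\delta/(8\|A\|_p\|A^{-1}\|_p)$ implies (2.4). If the smallest eigenvalue of $(A+A^T)/2$ exceeds $\|B\|_2$, then every $A-BT_k$ is positive definite, and HSS can serve as the inner method.

**Theorem 2.1.** *Let (1.3) hold with $2\le p\le\infty$. For every $x^{(0)}$ and all inner solutions satisfying (2.4), the PSN iterates obey*
$$\|x^{(k)}-x^*\|_p\le\frac8\delta\,e^{-\eta(k-2K)}\,\|x^{(0)}-x^*\|_p,\qquad k\ge K. \tag{2.5}$$
*In particular, for $0<\varepsilon\le1/2$, the error is at most $\varepsilon\|x^{(0)}-x^*\|_p$ after*
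$$O\Big(q\,n^{1/p}\log\frac{n^{1/p}}{\delta\varepsilon}\Big)$$
*steps. The implied constant is absolute.*

The proof uses three lemmas. The first shows that $g_\sigma$ controls both the linearization error and the effect of changing $\sigma$.

**Lemma 2.2.** *Let $s,y\in\mathbb R$ and $\sigma,\sigma'>0$.*

*(a) We have $|\varphi_\sigma'(s)|\le1-\theta_\sigma(s)/2$.*

*(b) If $a=|y|/\varphi_\sigma(s)\le1/(4q)$, then*
$$|\varphi_\sigma(s+y)-\varphi_\sigma(s)-\varphi'_\sigma(s)y|\le qa^2g_\sigma(s+y).$$

*(c) If $|\ln(\sigma'/\sigma)|\le\eta$, then $g_\sigma(s)\le2g_{\sigma'}(s)$ and $|\varphi_{\sigma'}(s)-\varphi_\sigma(s)|\le2\eta\,g_{\sigma'}(s)$.*

*Proof.* (a) By Bernoulli's inequality and $q\ge2$,
$$|\varphi_\sigma'|=(|s|/\varphi_\sigma)^{q-1}=(1-\theta_\sigma)^{1-1/q}\le1-\theta_\sigma/2.$$

(b) Differentiating again gives
$$0\le\varphi_\sigma''=(q-1)(|s|/\varphi_\sigma)^{q-2}\sigma^q\varphi_\sigma^{-q-1}\le q\,\sigma^q\varphi_\sigma^{-q-1}.$$
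Put $u=\varphi_\sigma(s)$. By (a), the values of $\varphi_\sigma$ between $s$ and $s+y$ lie in $[(1-a)u,(1+a)u]$. So the Taylor remainder is at most
$$\frac q2\,a^2\sigma^qu^{1-q}(1-a)^{-q-1},$$
while $g_\sigma(s+y)\ge\sigma^qu^{1-q}(1+a)^{1-q}$. The claim follows from
$$(1+a)^{q-1}(1-a)^{-q-1}\le(1-a)^{-2q}\le(1-2qa)^{-1}\le2.$$

(c) We have
$$\frac{\partial\varphi_\sigma}{\partial\ln\sigma}=g_\sigma,\qquad \frac{\partial\ln g_\sigma}{\partial\ln\sigma}=q-(q-1)\theta_\sigma\in[1,q].$$
Hence $g_\tau\le e^{q\eta}g_{\sigma'}\le2g_{\sigma'}$ for all $\tau$ between $\sigma$ and $\sigma'$. Integrating the first identity completes the proof. ∎

The next lemma is the main estimate. The norm of $(I-CT)^{-1}$ can be of order $1/\delta$, but the bound below involves neither $\delta$ nor $n$.

**Lemma 2.3.** *Let $x,h\in\mathbb R^n$, $\sigma>0$ and $T=\mathrm{diag}(\varphi'_\sigma(x))$. If $y=C(Ty+h)$, then*
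$$\Big\|\frac y{\varphi_\sigma(x)}\Big\|_p\le15\,\Big\|\frac h{g_\sigma(x)}\Big\|_p.$$

*Proof.* Write $u=\varphi_\sigma(x)$, $\theta=\theta_\sigma(x)$ and $g=g_\sigma(x)$. Put $\gamma_i=\max\{\delta,\theta_i/2\}\in(0,1]$. Lemma 2.2(a) gives $(1-\delta)|T_{ii}|\le1-\gamma_i$. By (1.3),
$$\|y\|_p\le\big\|(\mathbf 1-\gamma)|y|+|h|\big\|_p. \tag{2.6}$$
For finite $p$, convexity gives
$$\big((1-\gamma_i)|y_i|+|h_i|\big)^p\le(1-\gamma_i)|y_i|^p+\gamma_i\big(|h_i|/\gamma_i\big)^p.$$
Summing over $i$ and using (2.6), we obtain
$$\sum_i\gamma_i|y_i|^p\le\sum_i\gamma_i^{1-p}|h_i|^p. \tag{2.7}$$

*Case 1: $q=p$.* Since $\gamma_i\ge\theta_i/2$ and $g_i=\theta_iu_i$, inequality (2.7) implies
$$\sum_i\theta_iu_i^p\,\Big|\frac{y_i}{u_i}\Big|^p\le2^p\sum_i\theta_iu_i^p\,\Big|\frac{h_i}{g_i}\Big|^p.$$
Every weight $\theta_iu_i^p$ equals $\sigma^p$. Therefore $\|y/u\|_p\le2\|h/g\|_p$.

*Case 2: $q=2+\ln(1/\delta)<p$.* We first note that
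$$\|y\|_p\le\delta^{-1/p}\|h/\gamma\|_p.$$
For finite $p$ this follows from (2.7) and $\delta\le\gamma_i\le1$. For $p=\infty$, (2.6) gives an index $i$ with $\|y\|_\infty\le(1-\gamma_i)\|y\|_\infty+|h_i|$, which yields the same bound.

Next, $\gamma_i\ge\delta^{1/q}(\theta_i/2)^{1-1/q}$, so (2.3) gives $g_i/\gamma_i\le2\delta^{-1/q}\sigma$. Finally, $u_i\ge\sigma$ and $\delta^{-1/p}\le\delta^{-1/q}\le e$. Thus $\|y/u\|_p\le2e^2\|h/g\|_p$, and $2e^2<15$. ∎

We call $(x,\sigma)$ *centered for* $f\in\mathbb R^n$ if there are vectors $h,\xi$ such that
$$A^{-1}\big(f+B\varphi_\sigma(x)-Ax\big)=Ch+\xi,\qquad \Big\|\frac h{g_\sigma(x)}\Big\|_p\le\beta,\qquad \|\xi\|_p\le\beta\delta\sigma. \tag{2.8}$$
The vectors $h$ and $\xi$ are used only in the analysis. By (2.3), a centered pair satisfies
$$\big\|A^{-1}\big(f+B\varphi_\sigma(x)-Ax\big)\big\|_p\le2\beta\sigma. \tag{2.9}$$

**Lemma 2.4.** *Let $(x,\sigma)$ be centered for $f$, and let $d$ satisfy (2.4) for these data. Then $\|d/\varphi_\sigma(x)\|_p\le17\beta$. Moreover, $(x+d,\sigma')$ is centered for $f'$ whenever*
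$$|\ln(\sigma'/\sigma)|\le\eta\qquad\text{and}\qquad\|A^{-1}(f'-f)\|_p\le\beta\delta\sigma'/2.$$

*Proof.* Let $T=\mathrm{diag}(\varphi'_\sigma(x))$, and let
$$\zeta=Ch+\xi-(I-CT)d$$
be the inner residual multiplied by $A^{-1}$. By (2.4) and (2.9), $\|\zeta\|_p\le\beta\delta\sigma/4$. We have
$$d=(I-CT)^{-1}Ch+(I-CT)^{-1}(\xi-\zeta).$$
Lemma 2.3 applies to the first term. The second has norm at most $\delta^{-1}\|\xi-\zeta\|_p\le\frac54\beta\sigma$. Since $\varphi_\sigma\ge\sigma$, the vector $a=d/\varphi_\sigma(x)$ satisfies
$$\|a\|_\infty\le\|a\|_p\le17\beta\le\frac1{4q}.$$

Put $x'=x+d$. Direct substitution gives
$$A^{-1}\big(f'+B\varphi_{\sigma'}(x')-Ax'\big)=Ch'+\xi',$$
where
$$h'=\big[\varphi_\sigma(x')-\varphi_\sigma(x)-Td\big]+\big[\varphi_{\sigma'}(x')-\varphi_\sigma(x')\big],\qquad \xi'=\zeta+A^{-1}(f'-f).$$
By Lemma 2.2(b,c), $|h_i'|\le(2qa_i^2+2\eta)\,g_{\sigma'}(x_i')$. Hence
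$$\Big\|\frac{h'}{g_{\sigma'}(x')}\Big\|_p\le2q\|a\|_p^2+2\eta\nu\le578q\beta^2+\frac\beta2\le\beta.$$
Since $\sigma\le2\sigma'$, we also have $\|\xi'\|_p\le\beta\delta\sigma/4+\beta\delta\sigma'/2\le\beta\delta\sigma'$. ∎

*Proof of Theorem 2.1.* We show by induction that $(x^{(k)},\sigma_k)$ is centered for $f_k$. For $k=0$ this holds with $h=\xi=0$.

Consecutive parameters satisfy $|\ln(\sigma_{k+1}/\sigma_k)|=\eta$, and $f_{k+1}=f_k$ unless $k+1=K$. So Lemma 2.4 gives every induction step except the one in which the right-hand side changes. For that step, (2.3) gives
$$\|A^{-1}(b-\hat b)\|_p\le\mathrm{res}(x^{(0)})+\nu\sigma_0\le2R.$$
The choice of $K$ gives $\sigma_K\ge\sigma_0/(\eta\delta)=4R/(\beta\delta)$. Thus $2R\le\beta\delta\sigma_K/2$, and Lemma 2.4 applies there too.

For $k\ge K$, (2.3) and (2.9) now yield
$$\mathrm{res}(x^{(k)})\le2\beta\sigma_k+\nu\sigma_k\le2\nu\sigma_k=2Re^{-\eta(k-2K)}.$$
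By (2.1), $R\le4\|x^{(0)}-x^*\|_p$, and (2.5) follows.

The error has therefore been reduced by the factor $\varepsilon$ once $k\ge2K+\eta^{-1}\ln(8/(\delta\varepsilon))$. Since $\eta^{-1}=4800q\nu$ and $q\le2/\delta$, this is the stated bound. ∎

If only a small residual is wanted, no gap is needed.

**Corollary 2.5.** *Let $2\le p\le\infty$, $\|A^{-1}B\|_p\le1$ and $0<\varepsilon\le1/2$. If (1.1) has a solution $x^*$, then*
$$O\Big(\min\{p,\log(1/\varepsilon)\}\,n^{1/p}\log\frac{n^{1/p}}\varepsilon\Big)$$
*PSN steps on a damped equation produce $x$ with $\mathrm{res}(x)\le\varepsilon\|x^*\|_p$.*

*Proof.* Put $\delta=\varepsilon/6$, and let $x_\delta$ solve (1.1) with $B$ replaced by $(1-\delta)B$. From
$$x_\delta-x^*=(1-\delta)C(|x_\delta|-|x^*|)-\delta C|x^*|$$
we get $\|x_\delta-x^*\|_p\le\|x^*\|_p$. Hence $\|x_\delta\|_p\le2\|x^*\|_p$ and $\mathrm{res}(x_\delta)\le2\delta\|x^*\|_p$. Theorem 2.1 with $x^{(0)}=0$ gives $x$ with $\|x-x_\delta\|_p\le\delta\|x_\delta\|_p$. The function $\mathrm{res}$ is 2-Lipschitz, so $\mathrm{res}(x)\le6\delta\|x^*\|_p$. ∎

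## 3. A lower bound for path-following methods for solving GAVE

We now show that neither longer steps along the path nor another smoothing function can improve the exponent.

Call $\varphi:\mathbb R\to\mathbb R$ a *profile* if it is 1-Lipschitz, $\varphi(0)=1$ and $\varphi(s)\ge|s|$. In this section $\varphi_\sigma(s)=\sigma\varphi(s/\sigma)$, so that
$$|s|\le\varphi_\sigma(s)\le|s|+\sigma.$$
Under (1.3), the equation $Ax-B\varphi_\sigma(x)=b$ has a unique solution $x(\sigma)$. We call this curve the *uniform smoothing path*.

The profile $\sqrt{s^2+1}$ gives the classical central path. Indeed, the complementary variables $\varphi_\sigma(x_i)\pm x_i$ then have product $\sigma^2$ for every $i$.

A polygonal curve in $(x,\sigma)$-space *follows the path* if all of its points satisfy
$$|x_i-x_i(\sigma)|\le\tfrac12\varphi_\sigma(x_i(\sigma)),\qquad i=1,\dots,n. \tag{3.1}$$
There is no restriction on how its vertices are computed.

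**Theorem 3.1.** *Let $n\ge2$. Consider polygonal curves that follow the path from a point with $\sigma\ge2$ to a point with $\sigma\le1$.*

*(a) For every $p\in[2,\infty]$ and every profile, there is a GAVE with $A=I$ and $\|B\|_p\le1-1/n$ on which each such curve has at least $n^{1/p}/160$ segments.*

*(b) Let the profile be $(|s|^q+1)^{1/q}$, with any $q\in[2,\infty)$. There is a GAVE with $A=I$ and $\|B\|_p\le1-1/n$ for all $p\in[1,\infty]$, on which each such curve has at least $n^{1/q}/160$ segments.*

The construction follows the idea of the redundant Klee–Minty cubes of Deza, Nematollahi and Terlaky [21]. Many coordinates push the path in one direction, and a few others fold it.

*Proof.* Let $m=\lfloor n/2\rfloor$ and $\lambda=1-1/n$, so that $\lambda^m\ge1/2$. The unknowns are $x_1,\dots,x_m,y_0,\dots,y_J$. Any remaining unknown is set to zero by its own equation. The numbers $N$ and $J$ are fixed below.

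For (a), take the equations
$$x_1=\dots=x_m=0,\qquad y_0=\lambda m^{1/p-1}\sum_{i=1}^m|x_i|-\tfrac32N,\qquad N=\lambda m^{1/p}.$$
For (b), take
$$x_1=0,\qquad x_{i+1}=\lambda|x_i|\quad(i<m),\qquad y_0=\lambda|x_m|-\tfrac32N,\qquad N=\Big(\sum_{i=1}^m\lambda^{qi}\Big)^{1/q}.$$
In both cases, replacing $|\cdot|$ by $\varphi_\sigma$ gives
$$y_0(\sigma)=N(\sigma-\tfrac32).$$

Let $r=p$ in (a) and $r=q$ in (b). Since $m\ge n/3$,
$$n^{1/r}/4\le m^{1/r}/2\le N\le m.$$
It suffices to prove that $N/40$ segments are needed, so we may assume $N\ge20$. Let $J=\lfloor\log_2(N/20)\rfloor$. Then $J+1\le m$, so there is room for all the unknowns.

Define $a_0=N/2$ and $a_{j+1}=\lambda(a_j-2)/2$, and add the equations
$$y_{j+1}=\lambda\Big(|y_j|-\frac{a_j+2}2\Big),\qquad 0\le j<J.$$
The rows of the resulting matrix $B$ have disjoint supports. Each row has norm at most $\lambda$ in the norm dual to $\ell_p$. Hölder's inequality gives $\|B\|_p\le\lambda$, and in case (b) this holds for all $p$.

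Since $a_{j+1}+2\ge(\lambda/2)(a_j+2)$, we have
$$a_j+2\ge\lambda^jN/2^{j+1}\ge5,\qquad 0\le j\le J.$$
Thus $a_j\ge3$.

We claim that for each $j\le J$ there are $2^j+1$ ordered values of $\sigma\in[1,2]$ at which $y_j(\sigma)$ alternates in sign and has modulus at least $a_j$. For $j=0$, take $\sigma=2$ and $\sigma=1$.

Suppose the claim holds for some $j<J$. At each of the given values, $\varphi_\sigma(y_j)\ge a_j$, so $y_{j+1}\ge a_{j+1}$. Between two consecutive values, the continuous function $y_j$ has a zero. There $\varphi_\sigma(y_j)=\sigma\le2$, so $y_{j+1}\le-a_{j+1}$. This proves the claim for $j+1$.

At the $2^J+1$ values obtained for $y_J$, we have $|y_J(\sigma)|\ge3>\sigma$. Hence $\frac12\varphi_\sigma(y_J(\sigma))<|y_J(\sigma)|$. By (3.1), the corresponding coordinate of the polygonal curve has the sign of $y_J(\sigma)$ at these levels.

The curve first reaches these levels in decreasing order, so this coordinate changes sign at least $2^J$ times. It is affine on each segment. Hence there are at least $2^J\ge N/40$ segments. ∎

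**Remark 3.2.** For $k\ge K$, the polygon through the PSN iterates $(x^{(k)},\sigma_k)$ satisfies (3.1). To see this, fix $\sigma'$ between $\sigma_k$ and $\sigma_{k+1}$. By Lemma 2.4, $(x^{(k+1)},\sigma')$ is centered for $b$.

Continue from this point by exact Newton steps with $\sigma'$ fixed. By Lemmas 2.2–2.4, their relative sizes $\alpha_j$ satisfy
$$\alpha_1\le17\beta,\qquad \alpha_{j+1}\le15q\alpha_j^2\le\alpha_j/4.$$
These steps converge to $x(\sigma')$. Together with the step $d^{(k)}$, the relative sizes sum to at most $40\beta\le1/60$. The values of $\varphi$ along the way therefore differ by less than a factor of two. So every point between $x^{(k)}$ and $x^{(k+1)}$ satisfies (3.1) at $\sigma'$, even with $1/30$ in place of $1/2$.

Thus $1/p$ is the optimal exponent in this class of methods. Part (b) shows that no fixed smoothing exponent $q<p$ attains it. The equations in the proof are triangular and can be solved by substitution, so Theorem 3.1 is not a lower bound for arbitrary algorithms.

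## 4. Applications

The first two examples are the two types of problem used for testing in [8]. For finite $p$, write $\psi(s)=|s|^{p-2}s$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. Throughout, $0<\varepsilon\le1/2$.

**Example 1.** Consider the LCP (1.2). The matrix $M$ is *strongly $\ell_p$-accretive* with constant $\mu>0$ if
$$\psi(z)^TMz\ge\mu\|z\|_p^p\qquad\text{for all }z\in\mathbb R^n. \tag{4.1}$$
For $p=2$ this is positive definiteness.

**Corollary 4.1.** *Let $2\le p<\infty$, and suppose that (4.1) and $\|M\|_p\le\Lambda$ hold with known $\mu$ and $\Lambda$. Then the LCP has a unique solution $z^*$, and*
$$O\Big(p\,n^{1/p}\log\frac{np\Lambda}{\mu\varepsilon}\Big)$$
*PSN steps give $z\ge0$ with $\|z-z^*\|_p\le\varepsilon\|f\|_p/\mu$.*

*Proof.* Let $t=\mu/((p-1)\Lambda^2)$. The modulus substitution $z=|x|+x$, $t(Mz+f)=|x|-x$ (see [22]) turns (1.2) into
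$$(I+tM)x-(I-tM)|x|=-tf.$$
By (4.1) and Hölder's inequality, $\|(I+tM)^{-1}\|_p\le1$.

For $z\ne0$, the standard smoothness inequality of $\ell_p$ reads
$$\|z+y\|_p^2\le\|z\|_p^2+2\|z\|_p^{2-p}\psi(z)^Ty+(p-1)\|y\|_p^2.$$
Taking $y=-tMz$ gives $\|I-tM\|_p^2\le1-t\mu$. So (1.3) holds with $\delta=t\mu/2$.

By (2.1), $\|x^*\|_p\le2\|f\|_p/\mu$. Also $\|z-z^*\|_p\le2\|x-x^*\|_p$. Apply Theorem 2.1 with $x^{(0)}=0$ and accuracy $\varepsilon/4$. ∎

Up to diagonal scaling, each linear system here is $M$ plus a positive diagonal matrix, as in an interior point method.

**Example 2.** Central differences for a convection-diffusion operator on an $m\times m$ grid give
$$A=L\otimes I+I\otimes L+(1+\tau)I,\qquad L=\mathrm{tridiag}(-1-Re,\ 2,\ -1+Re).$$
Here $n=m^2$, $Re\ge0$ is the mesh Reynolds number, and $1+\tau$ is the reaction coefficient. We take $B=I$ and $\tau>0$. The reaction coefficients $0$ and $-1$ tested in [8] are outside this range.

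If $Re\le1$, diagonal dominance gives $\|A^{-1}\|_\infty\le1/(1+\tau)$. The PSN step count is then independent of the mesh. If $Re>1$, the M-matrix sign pattern is lost, but (1.3) still holds for some $p>2$.

**Proposition 4.2.** *Let $Re>1$, $\tau>0$ and $p=(2Re-1)/(Re-1)$. Then $\|A^{-1}\|_p\le1/(1+\tau)$. Consequently, the PSN method solves $Ax-|x|=b$ in*
$$\tilde O\big(n^{(Re-1)/(2Re-1)}\big)$$
*steps, where only logarithms of $n$, $1+1/\tau$ and $1/\varepsilon$ are hidden.*

*Proof.* Put
$$D(s,t)=\frac{|s|^p-|t|^p}p-\psi(t)(s-t),\qquad E(s,t)=(\psi(s)-\psi(t))(s-t).$$
Then $E(s,t)=D(s,t)+D(t,s)\ge0$. We first show that
$$D(s,t)\ge\frac{E(s,t)}{2(p-1)}. \tag{4.2}$$
Both sides are unchanged when $(s,t)$ is replaced by $(-s,-t)$. If $s,t\ge0$, convexity gives
$$pD-E=t\big[s^{p-1}-t^{p-1}-(p-1)t^{p-2}(s-t)\big]\ge0.$$
This implies (4.2), because $p\le2(p-1)$.

For opposite signs, homogeneity lets us take $s=(1+\omega)/2$ and $t=-(1-\omega)/2$ with $|\omega|<1$. Then
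$$\frac DE=\frac sp+\frac{p-1}p\cdot\frac{|t|^{p-1}}{s^{p-1}+|t|^{p-1}}=\frac{1+\omega}{2p}+\frac{p-1}{2p}(1-\omega'),$$
where $\omega'=\tanh((p-1)\,\mathrm{artanh}\,\omega)$.

If $\omega\le0$, then $\omega'\le\omega$, and the ratio is at least $1/2$. If $\omega>0$, concavity of $\tanh$ gives $\omega'\le\min\{1,(p-1)\omega\}$. The resulting piecewise linear lower bound is smallest at $\omega=1/(p-1)$, where it equals $1/(2(p-1))$. This proves (4.2).

Now let $v\in\mathbb R^m$ and $v_0=v_{m+1}=0$. We have
$$(Lv)_i=(1+Re)(v_i-v_{i-1})+(1-Re)(v_i-v_{i+1}).$$
The differences of $|v_i|^p$ telescope, so
$$\begin{aligned}\psi(v)^TLv&=\sum_{i=1}^{m+1}\big[(1+Re)D(v_{i-1},v_i)+(1-Re)D(v_i,v_{i-1})\big]\\&=\sum_{i=1}^{m+1}\big[2Re\,D(v_{i-1},v_i)-(Re-1)E(v_{i-1},v_i)\big]\ge0.\end{aligned}$$
The last step uses (4.2) and $p-1=Re/(Re-1)$. Summing over all grid lines gives
$$(1+\tau)\|x\|_p^p\le\psi(x)^TAx\le\|x\|_p^{p-1}\|Ax\|_p.$$
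Theorem 2.1 therefore applies with $\delta=\tau/(1+\tau)$. ∎

For $Re>1$, the matrix $\langle A\rangle-I$ has the eigenvalue
$$4+\tau-4\sqrt{Re^2-1}\,\cos\frac{\pi}{m+1}.$$
It is negative when $Re>\sqrt2$, $\tau$ is small and $m$ is large. So the usual H-matrix hypothesis fails for these equations.

**Example 3.** Finally we consider the condition $\rho(|A^{-1}B|)<1$ of [4]. For sparse problems we use the following result of Ahmadinejad, Jambulapati, Saberi and Sidford [23], which builds on [24].

Let $G$ be a nonsingular M-matrix of order $n$ with $m$ nonzero entries, and let a bound $\kappa$ on its condition number be given. A randomized algorithm finds, with high probability, a vector $y$ with $\|Gy-f\|_2\le\varepsilon\|f\|_2$ in $m\log^{O(1)}(n\kappa/\varepsilon)$ operations.

**Corollary 4.3.** *(a) Suppose that $\rho(|A^{-1}B|)<1$. Let $v=(I-|A^{-1}B|)^{-1}\mathbf 1$ and $\chi=\|v\|_\infty$. Once $v$ is known, $O(\log(2\chi)\log(\chi/\varepsilon))$ PSN steps reduce the maximum-norm error by the factor $\varepsilon$.*

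*(b) Suppose that $W=\langle A\rangle-|B|$ is a nonsingular M-matrix, that $A$ and $B$ have $m$ nonzero entries in total, and that a bound $\kappa\ge\||A|+|B|\|_\infty\|W^{-1}\|_\infty$ is given. Then a vector $x$ with $\|x-x^*\|_\infty\le\varepsilon\|x^*\|_\infty$ can be computed in an expected number $m\log^{O(1)}(n\kappa/\varepsilon)$ of arithmetic operations and elementary function evaluations.*

*Proof.* (a) Let $V=\mathrm{diag}(v)$. We have $1\le v_i\le\chi$ and
$$|C|v=v-\mathbf 1\le(1-1/\chi)v.$$
Thus the pair $(AV,BV)$ satisfies (1.3) with $p=\infty$ and $\delta=1/\chi$. Apply Theorem 2.1 to the unknown $V^{-1}x$ with accuracy $\varepsilon/\chi$.

(b) Scale the equation so that $\||A|+|B|\|_\infty=1$. One call of the M-matrix solver gives $v$ with $\frac12\mathbf 1\le Wv\le\frac32\mathbf 1$. Then $\frac12\le v_i\le\frac32\kappa$. Since $|A^{-1}|\le\langle A\rangle^{-1}$ and $\langle A\rangle^{-1}\ge I$ entrywise,
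$$|C|v\le\langle A\rangle^{-1}|B|v=v-\langle A\rangle^{-1}Wv\le v-\tfrac12\mathbf 1\le\Big(1-\frac1{3\kappa}\Big)v.$$
As in (a), $O(\log(2\kappa)\log(\kappa/\varepsilon))$ steps suffice.

Each step requires a solve with a matrix $G=A-BT$, where $T$ is diagonal and $|T_{ii}|\le1$. So does the choice of $R$, with $T=0$. A relative residual that is inverse polynomial in $n\kappa$ is enough. Since $\langle G\rangle\ge W$, we have $|G^{-1}|\le\langle G\rangle^{-1}\le W^{-1}$.

Change row signs to make the diagonal of $G$ positive. Write $G=G_1+G_2$, where $G_2$ contains the positive off-diagonal entries. Following Gremban [25], form
$$\hat G=\begin{bmatrix}G_1&-G_2\\-G_2&G_1\end{bmatrix}.$$
This matrix has nonpositive off-diagonal entries and maps $(v,v)$ to a positive vector. Hence it is a nonsingular M-matrix. It is orthogonally similar to $G\oplus\langle G\rangle$, so its spectral condition number is at most $n\kappa$.

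An approximate solution $(y_1,y_2)$ for the right-hand side $(f,-f)$ gives the approximate solution $(y_1-y_2)/2$ of $Gy=f$, with no larger relative residual. Residuals can be checked and failed calls repeated, which gives the expected cost. ∎

## 5. Conclusions

For a GAVE with $\|A^{-1}B\|_p<1$ and $p\ge2$, a variable shift and a smoothing exponent matched to $p$ reduce the number of outer steps to $\tilde O(n^{1/p})$. The contraction gap enters only through logarithms, and the inner systems may be solved inexactly. The exponent runs from the interior point value $1/2$ at $p=2$ to zero at $p=\infty$. It is optimal for methods that follow a uniform smoothing path by straight segments.

These are worst-case bounds. The constants have not been optimized, and we report no numerical experiments. The range $1<p<2$ is not treated, and we do not know whether methods that leave the path can achieve a smaller exponent.
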